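\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsmath, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\BV}{{\sf BV}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\wv}{{\sf wv}}
\newcommand{\sign}{{\sf sign}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\info}{{\sf I}}
\newcommand{\ener}{{\sf E}}
\newcommand{\maxx}{{\sf max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\widehat{\beta}_m^{\wv}}

\title{A Short Proof of the Energy-Loss Bounds for Wavelet-Reconstructed Harvesting Functions of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter that delivers both information and energy may know the receiver's harvesting function only through $m$ equispaced measurements. For harvesting functions of bounded variation and uniformly bounded input densities, Seo and Kim bounded the resulting energy loss by $\mathcal{O}(m^{-1/2})$ for exact measurements, and by $\mathcal{O}(m^{-1/3}\sqrt{\log m})$ for measurements in Gaussian noise that are denoised by wavelet soft thresholding. We give short, self-contained proofs of both results by measuring the reconstruction error in $L_1$. The first then follows from the definition of total variation, and the second from the triangle inequality, one Gaussian integral, and two geometric series. The proofs give the better orders $\Theta(m^{-1})$ and $\mathcal{O}((\log m/m)^{1/3})$, and apply to any periodized, compactly supported orthonormal wavelet. We also prove a lower bound of order $m^{-1/3}$ for noisy samples when the channel is fixed, the rate is below capacity, the density bound exceeds one, and $m$ is a power of two.
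\end{abstract}

\begin{IEEEkeywords}
energy harvesting, capacity-energy function, bounded variation, soft thresholding, $L_1$ approximation
\end{IEEEkeywords}

\section{Introduction} \label{sec:intro}
In simultaneous information and energy transmission (SIET), one signal both carries a message and powers its receiver. The tradeoff between the two tasks is described by Varshney's capacity-energy function \cite{Varshney2008}. Computing it requires the harvesting function, which gives the energy collected from each input symbol. For a real circuit this function usually has to be measured, and finitely many measurements do not determine it.

Seo and Varshney \cite{SeoV2019} quantified the cost of this uncertainty for smooth harvesting functions. Seo and Kim \cite{SeoK2023} then allowed jumps by assuming only bounded variation. Their main results are two bounds on the energy loss from $m$ samples: $\mathcal{O}(m^{-1/2})$ without noise \cite[Theorem~1]{SeoK2023} and $\mathcal{O}(m^{-1/3}\sqrt{\log m})$ with Gaussian noise \cite[Theorem~3]{SeoK2023}. Each is attained by a codebook optimized for a wavelet reconstruction. Their proofs go through the $L_2$ reconstruction error. The noiseless proof uses the error of a wavelet projection. The noisy proof adds a best $t$-term approximation bound, obtained by sorting and counting coefficients, and the oracle inequality of Donoho and Johnstone \cite{DonohoJ1994}.

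This paper shows that the passage to $L_2$ is what makes those tools necessary. Input densities in this model are bounded, so the energy loss is controlled by the $L_1$ error. Misplacing a unit jump by a distance $h$ costs $\sqrt{h}$ in $L_2$ but only $h$ in $L_1$. An $L_2$ proof must therefore show that thresholding recovers the few large fine-scale coefficients near the jumps. An $L_1$ proof can afford to lose \emph{every} fine-scale coefficient. In the model of \cite{SeoK2023}, with variation at most $K$ and input densities at most $c_{\maxx}$, we obtain the following for every channel and every feasible rate.
\begin{itemize}
	\item Without noise, the worst-case energy loss lies between $K/(2m)$ and $2c_{\maxx}K/m$. The codebook optimized for the Haar reconstruction meets the upper bound (Theorem~\ref{thm:E_noiseless}). The proof uses no wavelet expansion.

	\item With Gaussian noise, the soft-thresholding design of \cite{SeoK2023} has expected energy loss $\mathcal{O}((\log m/m)^{1/3})$ for any periodized, compactly supported orthonormal wavelet (Theorem~\ref{thm:E_noisy}). The proof uses neither nonlinear approximation nor an oracle inequality.
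\end{itemize}
These two theorems rest only on Lemma~\ref{lem:transfer} and Propositions~\ref{prop:noiseless} and~\ref{prop:noisy}, all of which are proved here. The other results are supplements. Theorem~\ref{thm:lower} gives a noisy lower bound at rates below capacity when $c_{\maxx}>1$. Theorems~\ref{thm:I_noiseless} and~\ref{thm:I_noisy} bound the information loss below the maximal energy when capacity is finite. The numbering matches that of \cite{SeoK2023}.

The ingredients have precedents. Comparing two harvesting functions under a common input distribution is the method of \cite{SeoV2019}. Its $L_1$ form appears in the proof of \cite[Theorem~3]{SeoK2023}, where it is then weakened to $L_2$. Step approximation and wavelet coefficient decay for functions of bounded variation are classical \cite{DeVore1998, Mallat2008}. The closest statistical work is that of Donoho, Johnstone, Kerkyacharian, and Picard \cite{DJKP1995}, who treat soft thresholding under general losses, including $L_p$, through Besov spaces and optimal recovery; see also \cite{Donoho1995}. Splitting the scales at a critical level is standard in that literature. Del \'Alamo, Li, and Munk \cite{delAlamoLM2018} bound the $L_p$ risk of a different estimator over bounded variation by interpolation inequalities. We do not claim the function estimation rates as new. Our contribution is the direct route from samples to energy loss and the sharper loss bounds that it gives.

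Section~\ref{sec:formulation} sets up the model. Sections~\ref{sec:noiseless} and~\ref{sec:noisy} treat exact and noisy samples, and Section~\ref{sec:conclusion} closes the paper. The two propositions are proved in the appendices.

\section{Background and Formulation} \label{sec:formulation}
\subsection{Capacity-Energy Function}
Fix a memoryless channel with input alphabet $[0,1]$. As in \cite{SeoK2023}, an input distribution is \emph{admissible} if it has a piecewise continuous density $p\le c_{\maxx}$. All suprema over $p$ range over admissible densities. Write $I(p)$ for the mutual information between input and output, $C_{\maxx}=\sup_p I(p)$, and $\E_p[f]=\int_0^1 pf$. For an integrable $f$, define
\begin{align*}
	B_f(R) &= \sup\{\E_p[f] : I(p)\ge R\}, \\
	C_f(B) &= \sup\{I(p) : \E_p[f]\ge B\},
\end{align*}
with $C_f(B)=0$ if no $p$ meets the constraint. For a family $F$ of functions, $B_F$ and $C_F$ are defined in the same way with $\inf_{f\in F}\E_p[f]$ in place of $\E_p[f]$.

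A rate $R\ge0$ is \emph{feasible} if some admissible $p$ has $I(p)\ge R$. Energy losses are defined only at such rates. We identify a random codebook with the density that generates it, and call a maximizer in $B_f(R)$ a \emph{design for $f$}.\footnote{If the supremum is not attained, take a density within $\gamma>0$ of it. Every bound below on the loss of a design then grows by $\gamma$, which may be chosen arbitrarily small.}

\subsection{Harvesting Functions and Losses}
The harvesting function $\beta$ belongs to $\BV_K[0,1]=\{f:\TV(f)\le K\}$, where $K>0$ and
\begin{align*}
	\TV(f)=\sup_{0\le t_0<\cdots<t_n\le1}\ \sum_{i=1}^{n}|f(t_i)-f(t_{i-1})|.
\end{align*}
We write $\|\cdot\|_1$ for the norm of $L_1[0,1]$. The next lemma turns a reconstruction error into an energy loss.

\begin{lem} \label{lem:transfer}
	Let $f,g$ be integrable, $R$ feasible, and $\epsilon=c_{\maxx}\|f-g\|_1$. Then
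	\begin{align}
		|\E_p[f]-\E_p[g]|\le\epsilon \quad\text{for all admissible } p. \label{eq:transfer}
	\end{align}
	Hence $|B_f(R)-B_g(R)|\le\epsilon$, and a design $q$ for $g$ satisfies $B_f(R)-\E_q[f]\le2\epsilon$.
\end{lem}
\begin{IEEEproof}
	Inequality \eqref{eq:transfer} holds because $0\le p\le c_{\maxx}$. Taking suprema over $\{p:I(p)\ge R\}$ gives the second claim. Finally, $\E_q[f]\ge B_g(R)-\epsilon\ge B_f(R)-2\epsilon$.
\end{IEEEproof}

\subsection{Problem Formulation}
Let $m\ge2$. For $0\le i<m$, the sample point $x_i=i/(m-1)$ lies in the cell $D_i=[i/m,(i+1)/m)$, where the last cell also contains $1$. We use only that $x_i\in D_i$, so the grid $x_i=i/m$ is covered as well.

For exact samples, let $\Gamma=\Gamma(\beta,m)$ consist of the functions in $\BV_K[0,1]$ that equal $\beta$ at every $x_i$. The energy and information losses are
\begin{align*}
	\Delta_\ener(R) &= \sup_{\beta\in\BV_K[0,1]}\big(B_\beta(R)-B_{\Gamma(\beta,m)}(R)\big), \\
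	\Delta_\info(B;\beta) &= C_\beta(B)-C_{\Gamma(\beta,m)}(B).
\end{align*}
Noisy samples are $Y_i=\beta(x_i)+Z_i$ with independent $Z_i\sim\mathcal{N}(0,\sigma^2)$. For the reconstruction $\bw$ defined below, the losses are
\begin{align*}
	\overline{\Delta}_\ener(R) &= \sup_{\beta\in\BV_K[0,1]}\E\big|B_\beta(R)-B_{\bw}(R)\big|, \\
	\overline{\Delta}_\info(B;\beta) &= \E\big|C_\beta(B)-C_{\bw}(B)\big|,
\end{align*}
where $\E$ averages over the noise.

\subsection{Wavelets and Reconstruction} \label{sec:wavelets}
Let $\beta_m$ and $f_Y$ be the step functions equal on $D_i$ to $\beta(x_i)$ and $Y_i$, respectively. When $m=2^J$, $\beta_m$ is the Haar reconstruction at scale $J$ from exact samples.

More generally, fix an orthonormal basis of $L_2[0,1]$ consisting of the constant $1$ and functions $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$. We assume only that, for some integer $L\ge1$, each $\psi_{j,k}$ vanishes outside
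\begin{align*}
	S_{j,k}=[(k-L)2^{-j},(k+L)2^{-j}] \pmod 1.
\end{align*}
The Haar basis qualifies, and so does the periodization of any compactly supported orthonormal wavelet \cite{Daubechies1992}. Orthogonality to $1$ and the Cauchy--Schwarz inequality give
\begin{align}
	\int_0^1\psi_{j,k}=0, \qquad \|\psi_{j,k}\|_1^2\le\min\{1,\,2L2^{-j}\}. \label{eq:psi}
\end{align}

Put $J=\lfloor\log_2m\rfloor$, $y_{j,k}=\langle f_Y,\psi_{j,k}\rangle$, $s=\sigma/\sqrt m$, and $\lambda=s\sqrt{2\log m}$. The logarithm in $\lambda$ is natural, so $s\le\lambda$. The soft-thresholding reconstruction \cite{DonohoJ1994, SeoK2023} is
\begin{align*}
	\bw=\int_0^1 f_Y+\sum_{j<J}\sum_k\sign(y_{j,k})\,(|y_{j,k}|-\lambda)_+\,\psi_{j,k}.
\end{align*}
When $\sigma=0$, it is the wavelet projection of $\beta_m$ at scale $J$.

\section{Noiseless Samples} \label{sec:noiseless}
For exact samples we need only the following classical fact about step functions.

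\begin{prop} \label{prop:noiseless}
	Partition $[0,1]$ into $r$ intervals of length $1/r$. Suppose that on each interval, $g$ is a constant between the infimum and the supremum of $f$ on that interval. Then $\|f-g\|_1\le\TV(f)/r$. In particular, $\|\beta-\beta_m\|_1\le K/m$.
\end{prop}
\begin{IEEEproof}
	See Appendix~\ref{app:noiseless}.
\end{IEEEproof}

\subsection{Energy Loss}
The first main result implies both claims of \cite[Theorem~1]{SeoK2023} and determines the order of the loss.

\begin{thm} \label{thm:E_noiseless}
	For every channel, feasible rate $R$, and $m\ge2$,
	\begin{align*}
		\frac{K}{2m}\le\Delta_\ener(R)\le\frac{2c_{\maxx}K}{m}.
	\end{align*}
	For every $\beta\in\BV_K[0,1]$, a design $q$ for $\beta_m$ satisfies $B_\beta(R)-\E_q[\beta]\le2c_{\maxx}K/m$.
\end{thm}
\begin{IEEEproof}
	All members of $\Gamma$ have the same step function $\beta_m$. By Proposition~\ref{prop:noiseless}, each is within $K/m$ of $\beta_m$ in $L_1$, hence within $2K/m$ of $\beta$. By \eqref{eq:transfer}, every admissible $p$ satisfies
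	\begin{align}
		0\le\E_p[\beta]-\inf_{f\in\Gamma}\E_p[f]\le2c_{\maxx}K/m. \label{eq:gamma}
	\end{align}
	Taking suprema over $\{p:I(p)\ge R\}$ proves the upper bound. The claim about $q$ is Lemma~\ref{lem:transfer} with $f=\beta$ and $g=\beta_m$.

	For the lower bound, let $\beta\equiv K/(2m)$. The function that equals $K/(2m)$ at the sample points and zero elsewhere lies in $\Gamma$ and yields no energy under any density.
\end{IEEEproof}

The last example is an extreme form of the bump construction in \cite[Theorem~7]{SeoV2019}. Narrow continuous spikes give the same bound in the limit. The theorem also shows that the order $m^{-1/2}$, although optimal for linear approximation in $L_2$, is not optimal for the energy loss, as is suggested after \cite[Theorem~1]{SeoK2023}.

The choice of the Haar reconstruction is inessential. By the same proof, a design for any reconstruction in $\Gamma$ loses at most $4c_{\maxx}K/m$. A design for any of the wavelet projections in Section~\ref{sec:wavelets} also loses $\mathcal{O}(m^{-1})$, whether or not the projection interpolates the samples. This follows from Lemma~\ref{lem:transfer} and the case $\sigma=0$, $\ell=J$ of Proposition~\ref{prop:noisy} below.

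\subsection{Information Loss}
Let $B_{\maxx}=\sup_p\E_p[\beta]$. Below this energy level, concavity converts an energy bound into an information bound of the same order. The H\"older assumption of \cite[Corollary~1]{SeoK2023} is not needed.

\begin{thm} \label{thm:I_noiseless}
	If $C_{\maxx}<\infty$, $\beta\in\BV_K[0,1]$, and $B<B_{\maxx}$, then
	\begin{align*}
		\Delta_\info(B;\beta)\le\frac{C_{\maxx}}{B_{\maxx}-B}\cdot\frac{2c_{\maxx}K}{m}.
	\end{align*}
\end{thm}
\begin{IEEEproof}
	Mutual information is concave in the input distribution \cite{CoverT1991}. Thus $C_\beta$ is concave on $(-\infty,B_{\maxx})$, with values in $[0,C_{\maxx}]$. It follows that, for $u<B_{\maxx}$ and $\epsilon\ge0$,
	\begin{align}
		C_\beta(u)-C_\beta(u+\epsilon)\le\frac{C_{\maxx}\,\epsilon}{B_{\maxx}-u}. \label{eq:slope}
	\end{align}
	Indeed, this is trivial if $\epsilon=0$ or $u+\epsilon\ge B_{\maxx}$. Otherwise, compare the slopes of the chords over $[u,u+\epsilon]$ and $[u,v]$, and let $v\uparrow B_{\maxx}$. Now \eqref{eq:gamma} gives $C_\Gamma(B)\ge C_\beta(B+2c_{\maxx}K/m)$, and we apply \eqref{eq:slope} with $u=B$.
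\end{IEEEproof}

\section{Noisy Samples} \label{sec:noisy}
With noise, we split the scales at a level $\ell$. At coarser scales, thresholding moves each coefficient by at most $\lambda$. At finer scales, it removes nearly all the noise, and the entire signal there has $L_1$ size $\mathcal{O}(K2^{-\ell})$. The level $\ell$ belongs to the analysis only, and the estimator does not depend on it.

\begin{prop} \label{prop:noisy}
	For $\beta\in\BV_K[0,1]$, $\sigma\ge0$, any basis as in Section~\ref{sec:wavelets}, and every integer $0\le\ell\le J$,
	\begin{align*}
		\E\|\beta-\bw\|_1\le33L^2\big(K2^{-\ell}+\lambda2^{\ell/2}\big).
	\end{align*}
\end{prop}
\begin{IEEEproof}
	See Appendix~\ref{app:noisy}.
\end{IEEEproof}

\subsection{Energy Loss}
The second main result implies both claims of \cite[Theorem~3]{SeoK2023}, with $(\log m)^{1/3}$ in place of $(\log m)^{1/2}$.

\begin{thm} \label{thm:E_noisy}
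	For every channel, feasible rate $R$, and basis as in Section~\ref{sec:wavelets},
	\begin{align*}
		\overline{\Delta}_\ener(R)=\mathcal{O}\big((\log m/m)^{1/3}\big).
	\end{align*}
	The expected loss $\E\big[B_\beta(R)-\E_q[\beta]\big]$ of a design $q$ for $\bw$ obeys the same bound for all $\beta\in\BV_K[0,1]$. The constants depend only on $K$, $\sigma$, $L$, and $c_{\maxx}$.
\end{thm}
\begin{IEEEproof}
	Choose $\ell$ with $2^\ell\le(m/\log m)^{1/3}<2^{\ell+1}$. Proposition~\ref{prop:noisy} gives
	\begin{align}
		\E\|\beta-\bw\|_1\le66L^2(K+\sigma)(\log m/m)^{1/3}. \label{eq:risk}
	\end{align}
	Apply Lemma~\ref{lem:transfer} with $f=\beta$ and $g=\bw$, and take expectations.
\end{IEEEproof}

If we may change the estimator, the logarithm disappears and Proposition~\ref{prop:noiseless} suffices. For $m=2^J$, let $\widetilde\beta$ be the Haar projection of $f_Y$ that averages the samples in each of $r=2^{\lfloor J/3\rfloor}$ equal bins. The noise in each average has variance $\sigma^2r/m$, so
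\begin{align}
	\E\|\beta-\widetilde\beta\|_1\le K/r+\sigma\sqrt{r/m}=\mathcal{O}(m^{-1/3}). \label{eq:histogram}
\end{align}
This is the familiar histogram calculation; compare \cite[Remark~1]{DevroyeH2022}. By Lemma~\ref{lem:transfer}, a design for $\widetilde\beta$ has expected loss $\mathcal{O}(m^{-1/3})$.

A lower bound $\overline{\Delta}_\ener(R)=\Omega(m^{-1/3})$ for some channel and rate is stated in \cite[Theorem~4]{SeoK2023}. The argument there lets the channel depend on $m$, and its final quantity $A/r$, with $A=K/(4r)$ and $r=\Theta(m^{1/3})$, has order $m^{-2/3}$. We therefore give a separate proof. It keeps the test functions of \cite{SeoK2023} and adds up the errors over all bins, as in Assouad's method \cite[Chapter~2]{Tsybakov2009}.

\begin{thm} \label{thm:lower}
	Fix $\sigma>0$, $c_{\maxx}>1$, a channel, and a rate $0\le R<C_{\maxx}$. There is $c>0$ such that the following hold for all large $m=2^J$.
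	\begin{enumerate}
		\item Every measurable rule that selects an admissible density $q$ from the noisy samples has $\E\big[B_\beta(R)-\E_q[\beta]\big]\ge cm^{-1/3}$ for some nonnegative $\beta\in\BV_K[0,1]$.
		\item For the reconstruction $\bw$ in a fixed basis, $\overline{\Delta}_\ener(R)\ge cm^{-1/3}$.
	\end{enumerate}
\end{thm}
\begin{IEEEproof}
	Choose an admissible $p_0$ and $t\in(0,1)$ with $(1-t)I(p_0)\ge R$. Put $\kappa=\min\{1,c_{\maxx}-1\}$ and $\delta=t\kappa$. Let $r$ be the least power of two such that, with $A=K/(4r)$,
	\begin{align*}
		\rho:=\frac{A}{\sigma}\sqrt{\frac mr}\le\frac{\delta}{2c_{\maxx}}.
	\end{align*}
	Then $r=\Theta(m^{1/3})$, $A=\Theta(m^{-1/3})$, and $2r$ divides $m$ for large $m$.

	Group the cells into $r$ equal bins. Let $h_\nu$ be $1$ on the left half of bin $\nu$, $-1$ on its right half, and zero elsewhere. Draw independent uniform signs $b_\nu$, and set $u=\sum_\nu b_\nu h_\nu$ and $\beta=A(1+u)$. Then $\beta\ge0$ and $\TV(\beta)\le4Ar=K$. In this proof $\E$ also averages over the signs. It suffices to bound the averaged losses from below.

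	The density $p=(1-t)p_0+t(1+\kappa u)$ is admissible, and $I(p)\ge R$ by concavity. Since $\int u=0$, $u^2=1$, and $\E[u(x)]=0$,
	\begin{align}
		\E[B_\beta(R)]\ge\E\int p\beta=A+\delta A. \label{eq:informed}
	\end{align}

	For the first claim, write $\E_q[\beta]=A+A\sum_\nu b_\nu T_\nu$, where $T_\nu=\int qh_\nu$ and $|T_\nu|\le c_{\maxx}/r$. Flipping $b_\nu$ moves the mean of the sample vector by the Euclidean distance $2A\sqrt{m/r}=2\sigma\rho$. The two Gaussian laws are therefore at total variation distance $\mathbb{P}[|\mathcal{N}(0,1)|\le\rho]\le\rho$. Conditioning on the other signs gives $\E[b_\nu T_\nu]\le c_{\maxx}\rho/r$. Thus $\E\big[\E_q[\beta]\big]\le A+\delta A/2$, and by \eqref{eq:informed} the averaged loss is at least $\delta A/2$.

	For the second claim, we show that $\bw$ is nearly the constant $A$. Each $y_{j,k}$ is the sum of $A\sum_\nu b_\nu\langle h_\nu,\psi_{j,k}\rangle$ and an independent centered Gaussian of variance at most $s^2$; see \eqref{eq:variance}. Bessel's inequality gives $A^2\sum_\nu\langle h_\nu,\psi_{j,k}\rangle^2\le A^2/r=\rho^2s^2\le s^2$. Using $\cosh x\le e^{x^2/2}$, we obtain $\E e^{ay_{j,k}}\le e^{a^2s^2}$ for all real $a$. With $a=\lambda/(2s^2)$,
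	\begin{align*}
		\E(|y_{j,k}|-\lambda)_+\le\frac{\E e^{a(|y_{j,k}|-\lambda)}}{a}\le\frac{4s^2}{\lambda}e^{-\lambda^2/(4s^2)}\le\frac{4\sigma}{m}.
	\end{align*}
	By \eqref{eq:psi}, $\sum_{j<J}\sum_k\|\psi_{j,k}\|_1=\mathcal{O}(\sqrt m)$. Also $\E|\int f_Y-A|\le s$. Hence $\E\|\bw-A\|_1=\mathcal{O}(m^{-1/2})$, and Lemma~\ref{lem:transfer} gives $\E[B_{\bw}(R)]\le A+\mathcal{O}(m^{-1/2})$. By \eqref{eq:informed}, $\overline{\Delta}_\ener(R)\ge\delta A-\mathcal{O}(m^{-1/2})$.
\end{IEEEproof}

Under these assumptions, the first claim and \eqref{eq:histogram} show that the minimax loss of delivered energy is $\Theta(m^{-1/3})$. Soft thresholding is within a factor $\mathcal{O}((\log m)^{1/3})$ of it. The second claim concerns $\bw$ only, and not arbitrary estimators of the number $B_\beta(R)$.

\subsection{Information Loss}
Inequality \eqref{eq:slope} is linear in $\epsilon$, so it can be averaged over the noise without a tail estimate. This improves the rate in \cite[Corollary~2]{SeoK2023}, which is $m^{-1/6}(\log m)^{1/4}$ in the Lipschitz case.

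\begin{thm} \label{thm:I_noisy}
	If $C_{\maxx}<\infty$, $\beta\in\BV_K[0,1]$, and $B<B_{\maxx}$, then
	\begin{align*}
		\overline{\Delta}_\info(B;\beta)\le\frac{C_{\maxx}}{B_{\maxx}-B}\cdot\mathcal{O}\big((\log m/m)^{1/3}\big).
	\end{align*}
\end{thm}
\begin{IEEEproof}
	Let $\epsilon=c_{\maxx}\|\beta-\bw\|_1$. By \eqref{eq:transfer},
	\begin{align*}
		C_\beta(B+\epsilon)\le C_{\bw}(B)\le C_\beta(B-\epsilon).
	\end{align*}
	Applying \eqref{eq:slope} at $u=B$ and $u=B-\epsilon$ gives $|C_\beta(B)-C_{\bw}(B)|\le C_{\maxx}\epsilon/(B_{\maxx}-B)$. Take expectations and use \eqref{eq:risk}.
\end{IEEEproof}

\section{Conclusion} \label{sec:conclusion}
For bounded input densities, the energy loss is controlled by the $L_1$ reconstruction error, and in that norm a function of bounded variation is well approximated without locating its jumps. This gives short proofs of the two energy-loss upper bounds of \cite{SeoK2023} and sharpens both. The density bound is essential to the argument, which does not apply to inputs with point masses. The information bounds require $B<B_{\maxx}$; examples in \cite{SeoV2019, SeoK2023} show that the loss need not vanish at the endpoint.

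\appendices
\section{Proof of Proposition \ref{prop:noiseless}} \label{app:noiseless}
Let $\omega_i$ be the supremum minus the infimum of $f$ on the $i$th interval. There $|f-g|\le\omega_i$, so $\|f-g\|_1\le r^{-1}\sum_i\omega_i$. For any two points $a_i\le a_i'$ chosen in each interval, the definition of total variation gives $\sum_i|f(a_i')-f(a_i)|\le\TV(f)$. Taking suprema gives $\sum_i\omega_i\le\TV(f)$. \hfill\IEEEQED

\section{Proof of Proposition \ref{prop:noisy}} \label{app:noisy}
Let $\theta_{j,k}$ and $\wh\theta_{j,k}$ be the coefficients of $\beta_m$ and $\bw$. Then $y_{j,k}=\theta_{j,k}+z_{j,k}$, where $z_{j,k}=\sum_iZ_i\int_{D_i}\psi_{j,k}$ is a centered Gaussian. By the Cauchy--Schwarz inequality, its variance is
\begin{align}
	\sigma^2\sum_i\Big(\int_{D_i}\psi_{j,k}\Big)^2\le\frac{\sigma^2}{m}=s^2. \label{eq:variance}
\end{align}
The expansion of $\beta_m$ converges in $L_2$, hence in $L_1$. The triangle inequality therefore gives
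\begin{align*}
	\E\|\bw-\beta_m\|_1\le s+\sum_{j\ge0}\sum_k\|\psi_{j,k}\|_1\,\E|\wh\theta_{j,k}-\theta_{j,k}|,
\end{align*}
where $s$ bounds the error in the constant term.

\emph{Coarse scales, $j<\ell$.} Thresholding moves a number by at most $\lambda$, so $\E|\wh\theta_{j,k}-\theta_{j,k}|\le\lambda+s\le2\lambda$. By \eqref{eq:psi}, these scales contribute at most
\begin{align*}
	2\lambda\sum_{j<\ell}2^j\sqrt{2L2^{-j}}\le7\sqrt L\,\lambda2^{\ell/2}.
\end{align*}

\emph{Fine scales, $j\ge\ell$.} We have $|\wh\theta_{j,k}|=(|y_{j,k}|-\lambda)_+$ for $j<J$ and $\wh\theta_{j,k}=0$ otherwise. Hence
\begin{align*}
	|\wh\theta_{j,k}-\theta_{j,k}|\le2|\theta_{j,k}|+(|z_{j,k}|-\lambda)_+\mathbf{1}_{\{j<J\}}.
\end{align*}
For $z\sim\mathcal{N}(0,\tau^2)$ with $0<\tau\le s$,
\begin{align*}
	\E\big[|z|\mathbf{1}_{\{|z|>\lambda\}}\big]=\sqrt{2/\pi}\;\tau e^{-\lambda^2/(2\tau^2)}\le s/m.
\end{align*}
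There are fewer than $m$ noise terms and $\|\psi_{j,k}\|_1\le1$, so together they contribute at most $s$.

For the terms $2|\theta_{j,k}|$, extend $\beta_m$ from $[0,1)$ periodically. Its variation over one period is at most $2K$. Let $v_{j,k}$ be its variation over $[(k-L)2^{-j},(k+L)2^{-j}]$. As $k$ varies, these intervals cover each dyadic interval of length $2^{-j}$ exactly $2L$ times modulo $1$, so $\sum_kv_{j,k}\le4LK$. Since $\psi_{j,k}$ has mean zero,
\begin{align*}
	|\theta_{j,k}|=\big|\langle\beta_m-\beta_m(k2^{-j}),\psi_{j,k}\rangle\big|\le v_{j,k}\|\psi_{j,k}\|_1.
\end{align*}
By \eqref{eq:psi}, these terms contribute at most
\begin{align*}
	2\sum_{j\ge\ell}4LK\cdot2L2^{-j}=32L^2K2^{-\ell}.
\end{align*}

Adding these contributions and $\|\beta-\beta_m\|_1\le K/m$ yields
\begin{align*}
	\E\|\beta-\bw\|_1\le\frac Km+2s+7\sqrt L\,\lambda2^{\ell/2}+32L^2K2^{-\ell}.
\end{align*}
The proposition follows because $2^\ell\le m$ and $s\le\lambda$. \hfill\IEEEQED

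\end{document}
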